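\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{Problem}{Problem}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\title{Limits of Robust Information Selection for Hypothesis Testing:\\ Tight Doubly Exponential Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A designer selects $K$ out of $n$ information sources in order to distinguish $m$ hypotheses, and an attacker then deletes $A$ of them. Bhargav, Sundaram and Ghasemi gave greedy algorithms for two versions of this problem, based on the maximum and the total misclassification penalty. We prove that neither version admits a constant approximation ratio in polynomial time unless $\mathrm{P}=\mathrm{NP}$, even when the worst attack is easy to compute. Specifically, for every $\eps>0$ it is NP-hard to distinguish instances of optimal utility at least $(1-\eps)m$ from instances of optimal utility at most $\eps m$, even when $K-A$ is a constant and $m=O(\log n)$. Next, we determine the running time that a constant ratio requires. Under the Exponential Time Hypothesis, its dependence on $m$ is $2^{2^{\Theta(m)}}$ for every fixed ratio in $(0,1)$. Finally, we show that approximating the penalty itself within any constant factor takes time $2^{2^{\Theta(m\log m)}}$, which also suffices to solve both problems exactly.
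\end{abstract}

\section{Introduction}
A classifier can tell two states of the world apart only if one of its working sensors responds to them differently. When sensors can be jammed, the designer must therefore choose a set in which every sufficiently large subset is informative. Bhargav, Sundaram and Ghasemi \cite{BSG} formalized this task using a matrix of misclassification penalties, and analyzed two greedy algorithms for it. The guarantee of the first depends on the gaps between the penalties and on the number of sources. The guarantee of the second can be as small as $(1-1/e)/(K-A)$, where $K$ is the selection budget and $A$ is the attack budget. In this paper, we ask whether better algorithms could replace these guarantees by a constant, and how much time they would need.

As an illustration, suppose that a harbor is monitored by a large field of inexpensive sensors, of which only a handful will survive a jamming attack, and that there are only a few classes of vessels to recognize. Both features appear to help. With few survivors, any proposed design can be evaluated by listing all attacks. With few classes, one can afford a computation that is exponential in their number. We show that, even with both advantages, a designer cannot in general secure one percent of the maximum utility on instances where ninety-nine percent is attainable.

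\subsection{Related Work}
Source selection for Bayesian learning was studied in \cite{YMS}. Misclassification penalties were introduced in \cite{BGS}, and deletions were added in \cite{BSG}, where the resulting problem is observed to be NP-hard.

Deletion-robust submodular maximization originates in \cite{KMGG}. That paper proves inapproximability for the minimum of an arbitrary list of submodular functions, which is a more general problem. Constant ratios for few deletions appear in \cite{OSU,BMSC}, and the algorithms of \cite{BSG} are adapted from \cite{BZC,TJP}. Orlin, Schulz and Udwani \cite{OSU} show that the $1-1/e$ threshold for maximum coverage \cite{Feige} remains a barrier under deletions, and leave the case of a linear number of deletions open.

The attacker's problem is a size-constrained minimization. It is hard to approximate in the value oracle model \cite{SF} and, under an average-case conjecture, for coverage functions \cite{CDM}. Such bounds do not apply to our instances, on which the attacker's problem is solvable exactly in polynomial time. We know of no earlier result that excludes a constant ratio in this situation, either for information selection or for coverage functions.

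Doubly exponential lower bounds are known for the exact solution of Edge Clique Cover \cite{CPP}, and of Test Cover parameterized by solution size or treewidth \cite{CFMT}. Like these works, we use reductions that make a parameter logarithmic. Our parameter is the number of hypotheses, for which Test Cover takes only $2^{O(m\log m)}$ time, and our bounds hold for every constant approximation ratio.

Our main reduction starts from the conflict graph of \cite{FGLSS} and treats its cliques as packing constraints, as in \cite{CK}. It uses the sparse Tur\'an theorem of \cite{Schacht,CG}. The idea of joining copies of a Ramsey-type structure without creating short cycles is familiar from \cite{NR}.

\subsection{Contributions}
First, we prove that both problems of \cite{BSG} have an NP-hard gap between almost full utility and almost none, with a constant number of surviving sources and logarithmically many hypotheses (Theorem~\ref{thm:gap}). Next, we give an approximation scheme whose running time matches the resulting lower bound (Theorem~\ref{thm:alg}). Finally, we show that approximating the penalty is strictly more expensive than approximating the utility (Theorem~\ref{thm:pen}). The table lists the dependence on $m$, for both problems. The lower bounds assume the Exponential Time Hypothesis.

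\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
Goal & Sufficient & Not sufficient\\
\hline
Utility within any fixed ratio $\alpha\in(0,1)$ & $2^{2^{O(m)}}$ & $2^{2^{o(m)}}$\\
Penalty within any fixed factor $\rho\ge1$ & $2^{2^{O(m\log m)}}$ & $2^{2^{o(m\log m)}}$\\
\hline
\end{tabular}
\end{center}

\section{Background and Problem Formulation}
We use the model of \cite{BSG}. There is a set $\Theta=\{\theta_1,\dots,\theta_m\}$ of hypotheses and a set $\D$ of $n$ sources. Source $i$ has a known likelihood function $\ell_i(\cdot\mid\theta)$. We write $[t]=\{1,\dots,t\}$.

\medskip
\noindent\textbf{Assumption 1:} \textit{Every source has finitely many outputs, each of positive probability under every hypothesis. Given the true hypothesis, observations are independent across sources and i.i.d.\ over time.}

\begin{definition}[Observational Equivalence \cite{YMS}]
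Source $i$ \emph{separates} $\theta_p$ and $\theta_q$ if $\ell_i(\cdot\mid\theta_p)\ne\ell_i(\cdot\mid\theta_q)$. For $\J\subseteq\D$, the set $F_{\theta_p}(\J)$ consists of the hypotheses that no source in $\J$ separates from $\theta_p$.
\end{definition}

Each set of sources thus induces a partition of $\Theta$. Every partition is induced by some source satisfying Assumption 1: take a Bernoulli output with a different parameter in $(0,1)$ on each block.

The penalty matrix $\Xi=[\xi_{pq}]$ is rational, nonnegative and row stochastic, with zero diagonal. The two utilities of \cite{BSG} are
\[
\Lambda(\J)=\sum_{p=1}^m\Big(1-\max_{\theta_q\in F_{\theta_p}(\J)}\xi_{pq}\Big),
\qquad
\Gamma(\J)=\sum_{p=1}^m\Big(1-\sum_{\theta_q\in F_{\theta_p}(\J)}\xi_{pq}\Big).
\]
Both are non-decreasing, and $0\le\Gamma\le\Lambda\le m$. The analysis of $\Lambda$ in \cite{BSG} uses the following condition. Our main lower bound satisfies it, and our algorithms do not need it.

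\medskip
\noindent\textbf{Assumption 2:} \textit{The entries within each row of $\Xi$ are distinct.}
\medskip

Given integer budgets $0\le A<K\le n$ and a non-decreasing set function $\Phi$, define
\[
\Phi_A(\I)=\min_{\I'\subseteq\I,\ |\I'|\le A}\Phi(\I\setminus\I'),
\qquad
\Phi^*=\max_{\I\subseteq\D,\ |\I|\le K}\Phi_A(\I).
\]

\begin{Problem}[R-MPIS and M-RMPIS \cite{BSG}]
Find $\I\subseteq\D$ with $|\I|\le K$ that maximizes the utility $\Phi_A(\I)$, or equivalently minimizes the penalty $m-\Phi_A(\I)$. The choice $\Phi=\Lambda$ gives Robust Minimum Penalty Information Set Selection (R-MPIS), and $\Phi=\Gamma$ gives its modified version (M-RMPIS).
\end{Problem}

An algorithm has \emph{utility ratio} $\alpha$ if its output always satisfies $\Phi_A(\I)\ge\alpha\Phi^*$. It has \emph{penalty factor} $\rho$ if its output always satisfies $m-\Phi_A(\I)\le\rho\,(m-\Phi^*)$. The guarantees in \cite{BSG} are utility ratios.

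We call $s=K-A$ the number of \emph{survivors}. Since $\Phi$ and $\Phi_A$ are non-decreasing,
\begin{equation}\label{eq:surv}
\Phi^*=\max_{|\I|=K}\ \min_{\J\subseteq\I,\ |\J|=s}\Phi(\J).
\end{equation}
For constant $s$, the worst attack on any feasible $\I$ can be found in polynomial time by listing its subsets of size at most $s$.

We write $\poly$ for a polynomial in the input length. We use the Exponential Time Hypothesis (ETH) \cite{IP} only through its consequence that 3-SAT formulas of length $\ell$ cannot be decided in time $2^{\ell^{o(1)}}$.

\section{Hardness of Robust Information Selection}
We will reduce from a problem on graphs, in which either there is a large independent set or every large set contains an $r$-clique. Each vertex is represented by many sources. The sources of one vertex can be concentrated on a small region only to a limited extent, but the $r$ vertices of a clique can be concentrated on the \emph{same} region. A clique therefore gives the attacker $r$ times as many redundant sources to leave alive.

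The difficulty is that the designer may take a small fraction of the sources of every vertex, and so avoid committing to any set of vertices. We prevent this with a set family in which a small fraction of the members can be concentrated as much as the whole family can.

\subsection{Combinatorial Building Blocks}
\begin{lemma}\label{lem:graph}
For every integer $r\ge2$ there is an integer $d=r^{O(r)}$ for which the following problem is NP-hard. The input is a graph $G$ on a vertex set $V$ and an integer $K_0$, such that $K_0\le|V|\le dK_0$ and every vertex lies in at most $d$ cliques of size $r$. The task is to distinguish two cases:
\begin{itemize}
\item \textup{YES:} $G$ has an independent set of size $K_0$.
\item \textup{NO:} every set of at least $K_0/2$ vertices contains an $r$-clique.
\end{itemize}
\end{lemma}
\begin{proof}
A Label Cover instance consists of a biregular bipartite graph with sides $U,U'$, alphabets $\Sigma,\Sigma'$, and a map $\pi_{uu'}:\Sigma\to\Sigma'$ for each edge. A labeling satisfies the edge $uu'$ if $\pi_{uu'}$ sends the label of $u$ to the label of $u'$. The PCP and parallel repetition theorems \cite{ALMSS,Raz}, applied to the regular instances of \cite{Feige}, give an absolute constant $c_0$ with the following property. For every $\zeta\in(0,1/2]$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which every labeling satisfies less than a $\zeta$ fraction, even when degrees and alphabet sizes are at most $\zeta^{-c_0}$.

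Take $\zeta=1/(2r^2)$, $V=U\times\Sigma$ and $K_0=|U|$. Join distinct vertices $(u_1,a_1)$ and $(u_2,a_2)$ if $u_1=u_2$, or if $u_1,u_2$ have a common neighbor $u'$ with $\pi_{u_1u'}(a_1)\ne\pi_{u_2u'}(a_2)$. Both $|\Sigma|$ and the maximum degree of $G$ are $r^{O(1)}$, which gives the bound on $d$. A labeling that satisfies all edges gives an independent set of size $K_0$.

Suppose that $S\subseteq V$ has at least $K_0/2$ vertices and no $r$-clique. Each $u$ occurs in fewer than $r$ members of $S$, so at least $|U|/(2r)$ elements $u$ occur. Give each of them a label $a$ with $(u,a)\in S$. For each $u'\in U'$, the set
\[
\{\pi_{uu'}(a):(u,a)\in S,\ u\text{ adjacent to }u'\}
\]
has fewer than $r$ elements, since members of $S$ with different images are adjacent in $G$. Label $u'$ uniformly at random from this set when it is nonempty, and assign all other labels arbitrarily. By regularity, the expected fraction of satisfied edges is at least $1/(2r^2)=\zeta$. Hence no such $S$ exists in the second case of Label Cover.
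\end{proof}

\begin{lemma}\label{lem:family}
For all integers $k\ge2$ and $s\ge1$ and every $\delta\in(0,1)$, there is a nonempty family $\Z$ of $k$-element subsets of a finite set $X$ such that:
\begin{enumerate}
\item[(a)] any $t\le s$ members of $\Z$ have a union of size at least $tk/2^k$;
\item[(b)] any subfamily of size at least $\delta|\Z|$ contains $2^k$ members whose union has size $2k$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the following case of Schacht's theorem \cite{Schacht} (see also \cite{CG}), in which the Tur\'an density is zero by \cite{Erdos}. Let $H$ be a $k$-partite $k$-uniform hypergraph with a vertex of degree at least two. Let $m_k(H)$ be the maximum of $(e(H')-1)/(v(H')-k)$ over subhypergraphs $H'$ with $e(H')\ge1$ edges and $v(H')>k$ vertices. For every $\delta>0$ there is a constant $c_1$ such that the following holds. If each $k$-subset of $[\nu]$ is chosen independently with probability $p\ge c_1\nu^{-1/m_k(H)}$, then, with probability tending to one as $\nu\to\infty$, every subfamily containing at least a $\delta$ fraction of the chosen sets contains a copy of $H$.

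Let $H$ be the complete $k$-partite hypergraph with two vertices in each part. It has $2k$ vertices and $2^k$ edges. A subhypergraph with $k+j$ vertices has at most $2^j$ edges, so
\[
m_k(H)\le\max_{1\le j\le k}\frac{2^j-1}{j}=\frac{2^k-1}{k}<\frac{2^k}{k}.
\]
Let $\Z$ be the random family on $X=[\nu]$ with $p=\nu^{-k/2^k}$. With probability tending to one, it is nonempty and satisfies (b).

For fixed integers $t\le s$ and $u<tk/2^k$, the expected number of $t$-member subfamilies with a union of size $u$ is $O(\nu^up^t)=o(1)$. There are finitely many such pairs $(t,u)$, so (a) also holds with probability tending to one.
\end{proof}

Given partitions $\mathcal P_1,\dots,\mathcal P_\chi$ of a set $W$, their \emph{incidence graph} joins $w\in W$ to the pair $(c,B)$ whenever $w\in B\in\mathcal P_c$. The next lemma follows from the standard proof that free products of finite groups are residually finite.

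\begin{lemma}\label{lem:keys}
For all integers $N,\chi,s\ge2$, there is a finite nonempty set $W$ with $\chi$ partitions into cells of size $N$, such that every cycle of the incidence graph contains more than $s$ elements of $W$.
\end{lemma}
\begin{proof}
Let $H_1,\dots,H_\chi$ be disjoint cyclic groups of order $N$. A \emph{word} is a sequence of at most $s$ non-identity elements in which consecutive letters belong to different groups. We let $H_c$ act on the finite set of words as follows. For each word $u$ of length less than $s$ that does not begin with a letter of $H_c$, the group acts by left multiplication on $\{hu:h\in H_c\}$, where an identity letter is omitted. These sets are disjoint, and $H_c$ fixes every word outside them.

Let $W$ be the permutation group generated by these actions. For a nonempty word $h_1\cdots h_t$, the corresponding product in $W$ sends the empty word to $h_1\cdots h_t$, and so it is not the identity. In particular, each $H_c$ embeds in $W$. Let $\mathcal P_c$ consist of its left cosets.

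Suppose that $w_1,(c_1,B_1),\dots,w_t,(c_t,B_t),w_{t+1}=w_1$ is a cycle with $t\le s$. Then $w_j^{-1}w_{j+1}$ is a non-identity element of $H_{c_j}$. Also $c_j\ne c_{j+1}$, because $w_{j+1}$ lies in only one cell of each partition. These elements form a nonempty word whose product is the identity, a contradiction.
\end{proof}

\subsection{Construction of the Information Sources}
Fix $\eps\in(0,1/2)$. Define
\[
\eta=\frac1{\lceil4/\eps\rceil},\qquad
r=\Big\lceil\frac{16}{\eta}\ln\frac1\eta\Big\rceil,\qquad
\tau=(\eta/2)^d,\qquad
s_0(\eps)=r\tau^{-2},
\]
where $d$ is given by Lemma~\ref{lem:graph} for this $r$. Fix any integer $s\ge s_0(\eps)$. Let $k$ be the least integer with $r2^k\ge s$, and let $\lambda=\lceil2^k/k\rceil$. Since $2^k\ge\tau^{-2}\ge16$, we have $2^k/k\ge2^{k/2}\ge1/\tau$. Therefore
\begin{equation}\label{eq:param}
r2^{k-1}<s\le r2^k,\qquad k\lambda\le2^{k+1},\qquad \lambda\tau\ge1.
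\end{equation}

Take $\Z$ and $X$ from Lemma~\ref{lem:family} with $\delta=1/(2d^2)$. Take $W$ and its partitions from Lemma~\ref{lem:keys} with $N=|\Z|$ and $\chi=rd$. We call the elements of $W$ \emph{keys}. For each $c\in[\chi]$, fix a map $z_c:W\to\Z$ whose restriction to every cell of $\mathcal P_c$ is a bijection. All of these objects depend only on $\eps$ and $s$, so they have constant size.

Now let $(G,K_0)$ be an instance from Lemma~\ref{lem:graph}. We may assume that $K_0\ge s$, since otherwise $G$ has constant size. From here on, \emph{clique} means $r$-clique. Each clique meets fewer than $rd$ others, so we can greedily color the cliques with $\chi$ colors such that intersecting cliques have different colors. If the clique $C$ has color $c$, we write $z_C=z_c$, and we write $B_C(w)$ for the cell of $\mathcal P_c$ containing $w$. The sources and budgets are
\[
\D=V\times W,\qquad K=K_0|W|,\qquad A=K-s.
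\]

We first associate with each source an event in an auxiliary probability space. This space is a device for the construction and is unrelated to the observation noise. A \emph{hub} is a pair $(C,B)$, where $C$ is a clique and $B$ is a cell of the partition indexed by the color of $C$. For each hub $(C,B)$ and each $x\in X$, let $E(C,B,x)$ be a \emph{basic event} of probability $\eta/k$. The basic events are mutually independent. Define
\begin{equation}\label{eq:events}
Y(C,w)=\bigcup_{x\in z_C(w)}E\big(C,B_C(w),x\big),
\qquad
T_{(v,w)}=\bigcap_{C\ni v}Y(C,w),
\end{equation}
where an empty intersection is the whole space. Note that $\Pr[Y(C,w)]\ge1-e^{-\eta}\ge\eta/2$. For $\J\subseteq\D$, let
\[
\psi(\J)=\Pr\Big[\bigcup_{i\in\J}T_i\Big].
\]

\begin{lemma}\label{lem:no}
In the \textup{NO} case, every set $\I$ of $K$ sources contains a set $\J$ of $s$ sources with $\psi(\J)\le2\eta$.
\end{lemma}
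\begin{proof}
For each key $w$, let $S_w=\{v:(v,w)\in\I\}$, and let $q_w$ be the number of cliques contained in $S_w$. Deleting one vertex from each of these cliques leaves a set without cliques. Hence $|S_w|-q_w<K_0/2$. Since $\sum_w|S_w|=K_0|W|$, we obtain
\[
\sum_{w\in W}q_w>K_0|W|/2.
\]
There are at most $d|V|\le d^2K_0$ cliques. Thus some clique $C$ is contained in $S_w$ for at least $\delta|W|$ keys $w$. By averaging, there is a hub $(C,B)$ such that $B$ contains at least $\delta|B|$ of these keys.

The map $z_C$ is a bijection from $B$ to $\Z$. By Lemma~\ref{lem:family}(b), there is a set $W'\subseteq B$ of $2^k$ of these keys for which $X'=\bigcup_{w\in W'}z_C(w)$ has $2k$ elements. The set $C\times W'$ is contained in $\I$ and has $r2^k\ge s$ elements. By \eqref{eq:events}, the event of every source in it is contained in $\bigcup_{x\in X'}E(C,B,x)$. This union has probability at most $2k\cdot\eta/k=2\eta$. Any $s$ sources from $C\times W'$ form the required set.
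\end{proof}

\begin{lemma}\label{lem:yes}
In the \textup{YES} case, there is a set $\I$ of $K$ sources such that $\psi(\J)\ge1-\eta$ for every $\J\subseteq\I$ of size $s$.
\end{lemma}
\begin{proof}
Let $S$ be an independent set of size $K_0$, and let $\I=S\times W$. Fix $\J\subseteq\I$ of size $s$. If $\J$ contains a source $(v,w)$ such that $v$ lies in no clique, then $\psi(\J)=1$. Assume that it contains no such source.

\emph{Step 1: the sources and their hubs form a forest.} Join each source $(v,w)\in\J$ to the hubs $(C,B_C(w))$ with $C\ni v$, and discard isolated hubs. A clique contains at most one vertex of $S$. Hence all sources in one connected component have the same first coordinate $v$. The cliques through $v$ have distinct colors. Replacing each source by its key and each clique by its color therefore embeds the component in the incidence graph of Lemma~\ref{lem:keys}. The component has at most $s$ sources, so it is a tree.

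\emph{Step 2: separating the randomness.} Root every component at a hub. Each source then has odd depth, one parent hub, and fewer than $d$ child hubs. Split the sources according to whether their depth is $1$ or $3$ modulo $4$, and let $\J'$ be the larger class. Then $|\J'|\ge s/2$. No hub is a child of two sources, and no hub is both a parent of a source in $\J'$ and a child of a source in $\J'$.

For $i=(v,w)\in\J'$, let $R_i$ be the intersection of the events $Y(C,w)$ over the child hubs $(C,B)$ of $i$. Then $\Pr[R_i]\ge(\eta/2)^d=\tau$. The events $R_i$ depend on pairwise disjoint sets of basic events. None of those basic events belongs to the parent of a source in $\J'$. If $(C,B)$ is the parent of $i$, then
\begin{equation}\label{eq:split}
T_i=Y(C,w)\cap R_i.
\end{equation}

\emph{Step 3: assigning sources to basic events.} Consider the sources of $\J'$ with a given parent $(C,B)$. They have distinct keys $w\in B$, so their sets $z_C(w)$ are distinct members of $\Z$. By Lemma~\ref{lem:family}(a), any $t$ of these sets contain at least $t/\lambda$ elements in total. Apply Hall's theorem with $\lambda$ copies of each element of $X$. It assigns each such source $(v,w)$ to a basic event $E(C,B,x)$ with $x\in z_C(w)$, so that no basic event receives more than $\lambda$ sources.

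Doing this for every parent divides $\J'$ into groups $g$ of size at most $\lambda$, each with its own basic event $E_g$. By \eqref{eq:split}, the event
\[
Q_g=E_g\cap\bigcup_{i\in g}R_i
\]
is contained in $\bigcup_{i\in\J}T_i$. By Step 2, the events $Q_g$ depend on pairwise disjoint sets of basic events, so they are mutually independent.

\emph{Step 4: the probability bound.} Using $\tau\ge1/\lambda$ and $1-e^{-y}\ge y/2$ for $y\in[0,1]$, we have
\[
\Pr[Q_g]\ge\frac\eta k\big(1-(1-\tau)^{|g|}\big)
\ge\frac\eta k\big(1-e^{-|g|/\lambda}\big)
\ge\frac{\eta|g|}{2k\lambda}.
\]
By \eqref{eq:param}, the sum of these probabilities is at least $\eta s/(4k\lambda)\ge\eta r/16$. Consequently,
\[
\psi(\J)\ge1-\prod_g\big(1-\Pr[Q_g]\big)\ge1-e^{-\eta r/16}\ge1-\eta.\qedhere
\]
\end{proof}

We next replace the auxiliary space by logarithmically many outcomes, using the method of conditional expectations \cite{Raghavan}. An outcome specifies which basic events occur.

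\begin{lemma}\label{lem:sample}
In deterministic polynomial time, one can find outcomes $\omega_1,\dots,\omega_L$, with $L=O(\log n)$, such that
\[
\hat\psi(\J)=\frac1L\Big|\Big\{l\in[L]:\omega_l\in\bigcup_{i\in\J}T_i\Big\}\Big|
\]
satisfies $|\hat\psi(\J)-\psi(\J)|\le\eta$ for every $\J\subseteq\D$ of size $s$.
\end{lemma}
\begin{proof}
Let $M=\binom ns$ and $L=4\eta^{-2}\lceil\log_2(2M)\rceil$. Let $y_l(\J)$ be the indicator of $\omega_l\in\bigcup_{i\in\J}T_i$. For independent random outcomes, the quantity
\[
\Psi=\sum_{|\J|=s}\ \sum_{\sigma\in\{-1,1\}}\ \prod_{l=1}^L\Big(1+\frac{\sigma\eta}{2}\big(y_l(\J)-\psi(\J)\big)\Big)
\]
has expectation $2M$. Fix the bits of the outcomes one at a time, never increasing the conditional expectation of $\Psi$. This expectation can be computed exactly in polynomial time, because the factors of each product remain independent and each depends on at most $sdk$ bits.

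At the end, every product is positive and hence at most $2M$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we get
\[
\frac{\eta L}{2}\,|\hat\psi(\J)-\psi(\J)|-\frac{\eta^2L}{4}\le\ln(2M)\le\frac{\eta^2L}{4},
\]
which is the claimed bound.
\end{proof}

\subsection{Inapproximability of the Utility}
\begin{theorem}\label{thm:gap}
For every $\eps\in(0,1/2)$ there is a threshold $s_0(\eps)\le\exp\exp\big(O(\eps^{-1}\log^2(1/\eps))\big)$ such that, for every fixed integer $s\ge s_0(\eps)$, it is NP-hard to distinguish instances with
\[
\Lambda^*\ge\Gamma^*\ge(1-\eps)m
\qquad\text{from instances with}\qquad
\Gamma^*\le\Lambda^*\le\eps m.
\]
This holds even when $K-A=s$, $m=O(\log n)$, every source divides $\Theta$ into at most two blocks, and Assumptions 1 and 2 are satisfied.
\end{theorem}
\begin{proof}
Use the sources and budgets constructed above and the outcomes from Lemma~\ref{lem:sample}. Let $m=2L$, and call $\theta_l$ and $\theta_{L+l}$ \emph{partners} for $l\in[L]$. Source $i$ outputs a bit. This bit equals one with probability $2/3$ under each $\theta_l$ with $l\le L$ and $\omega_l\in T_i$, and with probability $1/3$ under every other hypothesis. A set $\J$ then separates exactly a $\hat\psi(\J)$ fraction of the partner pairs.

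In each row of $\Xi$, give the partner the penalty $1-\eta$. Give the other $m-2$ off-diagonal entries the values $\eta j/\binom{m-1}{2}$ for $j\in[m-2]$. These values sum to $\eta$, and Assumption 2 holds.

A hypothesis that is separated from its partner contributes at least $1-\eta$ to $\Gamma$. Any other hypothesis contributes exactly $\eta$ to $\Lambda$. Hence
\[
(1-\eta)\,\hat\psi(\J)\,m\le\Gamma(\J)\le\Lambda(\J)\le\big(\hat\psi(\J)+\eta\big)m.
\]
We now apply \eqref{eq:surv}. In the YES case, Lemmas~\ref{lem:yes} and~\ref{lem:sample} give $\Gamma^*\ge(1-\eta)(1-2\eta)m\ge(1-\eps)m$. In the NO case, Lemmas~\ref{lem:no} and~\ref{lem:sample} give $\Lambda^*\le4\eta m\le\eps m$.

The reduction is deterministic and takes polynomial time. Finally, $s_0(\eps)=r(2/\eta)^{2d}$ with $d=r^{O(r)}$, so $\log\log s_0(\eps)=O(r\log r)=O(\eps^{-1}\log^2(1/\eps))$.
\end{proof}

\begin{corollary}\label{cor:time}
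Fix $\alpha\in(0,1)$. For either R-MPIS or M-RMPIS, utility ratio $\alpha$ cannot be achieved in polynomial time unless $\mathrm P=\mathrm{NP}$. It cannot be achieved in time $2^{2^{o(m)}}\poly$ unless ETH fails.
\end{corollary}
\begin{proof}
Choose $\eps$ with $\alpha(1-\eps)>\eps$. Run the algorithm on an instance from Theorem~\ref{thm:gap}, and compute $\Phi_A$ of its output in polynomial time. The result exceeds $\eps m$ exactly in the YES case. A 3-SAT formula of length $\ell$ reduces to an instance with $m=O(\log\ell)$, so the second running time would decide the formula in time $2^{\ell^{o(1)}}$.
\end{proof}

The scope of these bounds depends on the parameters as follows.
\begin{itemize}
\item Effect of $s$: For M-RMPIS, Theorem 3 of \cite{BSG} gives a ratio of at least $(1-1/e)/s$. Theorem~\ref{thm:gap} shows that the best polynomial-time ratio is at most $(\log\log s)^{-1+o(1)}$, unless $\mathrm P=\mathrm{NP}$. Thus the guarantee must tend to zero as $s$ grows. We do not determine the exact rate.
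\item Effect of $n$: The hard instances have exponentially many sources in terms of $m$. This is necessary for a doubly exponential bound, since exhaustive search takes time $2^{O(n)}\poly$.
\item Effect of $A$: The hard instances have $A/K\to1$. They give no lower bound for a fixed attack fraction smaller than one.
\end{itemize}

\begin{remark}
The function $L\hat\psi$ is an unweighted coverage function. Hence deletion-robust maximum coverage, a special case of the problem in \cite{OSU}, is NP-hard to approximate within every constant ratio, even with a constant number of surviving sets and a universe of logarithmic size.
\end{remark}

\section{Algorithm with a Matching Running Time}
We now show that Corollary~\ref{cor:time} is tight. Following a standard approach to multicover problems \cite{BFNST}, we group interchangeable sources into types and solve an integer program. There can be $2^{\Theta(m\log m)}$ different partitions among the sources, so we first reduce the number of types to $2^{O(m)}$.

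\begin{lemma}\label{lem:sparse}
Let $\Phi\in\{\Lambda,\Gamma\}$, and let $\eps\in(0,1)$ be rational. In polynomial time, one can find a set $\mathcal E$ of $O(m/\eps^2)$ pairs of hypotheses and a non-decreasing, polynomial-time computable function $\tilde\Phi$ with $(1-\eps)\Phi\le\tilde\Phi\le\Phi$, such that $\tilde\Phi(\J)$ depends only on which pairs in $\mathcal E$ are separated by $\J$.
\end{lemma}
\begin{proof}
For $\Lambda$, replace each summand $f\in[0,1]$ by $\min\{f,1-\eps\}$, which lies between $(1-\eps)f$ and $f$. The new summand for $\theta_p$ depends only on the pairs with $\xi_{pq}>\eps$. By row stochasticity, there are at most $m/\eps$ such pairs in total.

For $\Gamma$, give the pair $\{\theta_p,\theta_q\}$ the weight $\xi_{pq}+\xi_{qp}$. Let $\mathrm{cut}(B)$ be the total weight of the pairs with exactly one element in $B\subseteq\Theta$. By row stochasticity, $\Gamma(\J)$ is the total weight of the separated pairs. Thus
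\[
\Gamma(\J)=\frac12\sum_B\mathrm{cut}(B),
\]
where $B$ ranges over the blocks of the partition induced by $\J$. The sparsification theorem of \cite{BSS} finds, in deterministic polynomial time, nonnegative weights supported on $O(m/\eps^2)$ pairs such that every cut has between $1-\eps$ and $1$ times its original weight. Let $\mathcal E$ be their support, and let $\tilde\Gamma(\J)$ be the new weight of the separated pairs. The same identity holds for $\tilde\Gamma$ with the new cuts, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:types}
Let $\Phi$ be non-decreasing and computable in polynomial time. Suppose that the sources are divided into $t$ given nonempty types, and that $\Phi(\J)$ depends only on the set of types occurring in $\J$. Then a set attaining $\Phi^*$ can be found in time $2^{O(t\log t)}\poly$.
\end{lemma}
\begin{proof}
Let $n_j$ be the number of sources of type $j$, and let $\phi(Q)$ be the value of $\Phi$ when the set of types is $Q\subseteq[t]$. Suppose that $\I$ has $y_j$ sources of type $j$. Then $\I$ is feasible and satisfies $\Phi_A(\I)\ge u$ if and only if
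\begin{equation}\label{eq:ip}
0\le y_j\le n_j\ \ (j\in[t]),\qquad \sum_jy_j\le K,\qquad
\sum_{j\notin Q}y_j\ge A+1\ \text{ whenever }\phi(Q)<u.
\end{equation}
Indeed, if the last constraint fails for $Q$, the attacker can delete every source with a type outside $Q$, leaving a value of at most $\phi(Q)$. Conversely, an attack that leaves exactly the types $Q$ has deleted all the other types, so $\sum_{j\notin Q}y_j\le A$.

Kannan's algorithm \cite{Kannan} solves an integer program with $t$ variables in time $t^{O(t)}$ times a polynomial in its length. The system \eqref{eq:ip} has $O(2^t)$ constraints, and there are at most $2^t$ values $u=\phi(Q)$ to try. We return a solution for the largest feasible value.
\end{proof}

\begin{algorithm}[ht]
\caption{Approximation Scheme for R-MPIS and M-RMPIS}\label{alg}
\begin{algorithmic}[1]
\Require $\D$, $\Xi$, $K$, $A$, $\Phi\in\{\Lambda,\Gamma\}$, $\eps\in(0,1)$
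\Ensure A set $\I$ of at most $K$ sources
\State Compute $\mathcal E$ and $\tilde\Phi$ as in Lemma~\ref{lem:sparse}
\State Give two sources the same type if they separate the same pairs in $\mathcal E$
\State Use Lemma~\ref{lem:types} to find a feasible set $\I$ maximizing $\tilde\Phi_A$
\State \Return $\I$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For both R-MPIS and M-RMPIS, and for all budgets, Algorithm~\ref{alg} has utility ratio $1-\eps$ and runs in time $2^{2^{O(m/\eps^2)}}\poly$. Both problems can be solved exactly in time $2^{2^{O(m\log m)}}\poly$.
\end{theorem}
\begin{proof}
The algorithm uses at most $2^{|\mathcal E|}$ types, and its output satisfies
\[
\Phi_A(\I)\ge\tilde\Phi_A(\I)=\tilde\Phi^*\ge(1-\eps)\Phi^*.
\]
For an exact solution, apply Lemma~\ref{lem:types} to $\Phi$ itself, taking the type of a source to be its partition of $\Theta$. There are at most $m^m$ such types.
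\end{proof}

\begin{remark}
Each player's problem alone can be solved in time $2^{O(m\log m)}\poly$. When $A=0$, a breadth-first search over the partitions of $\Theta$ finds all those induced by at most $K$ sources. Given $\I$, the attacker can try each partition, delete the sources that split one of its blocks if there are at most $A$ of them, and keep the most damaging attack. The second exponential therefore comes from having to anticipate all attacks with one selection.
\end{remark}

\section{Hardness of Approximating the Penalty}
The problems in \cite{BSG} are first posed as penalty minimization and then converted to utility maximization. The conversion preserves optimal solutions, but it changes the cost of approximation. The next proof combines the usual reduction from independent set to dispersion \cite{RRT} with a greedily constructed permutation code.

\begin{theorem}\label{thm:pen}
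Fix $\rho\ge1$. Unless ETH fails, no algorithm for R-MPIS or M-RMPIS achieves penalty factor $\rho$ in time $2^{2^{o(m\log m)}}\poly$. This holds even when $K-A=2$ and all off-diagonal penalties equal $1/(m-1)$.
\end{theorem}
\begin{proof}
It is NP-hard to decide whether a graph with $n$ vertices and maximum degree three has an independent set of a given size $K$, where $2\le K\le n$ \cite{GJS}. Properly color its edges with five colors, using the greedy algorithm. For each vertex $v$ and color $c$, let the label $e(v,c)$ be the edge of color $c$ at $v$. If there is no such edge, use a new label. There are at most $5n$ labels.

Let $t$ be the least integer with $t!\ge5n$, and let $b=5\lceil\rho\rceil t$. Since $t!\le5nt$, we have $t\log t=O(\log n)$, and hence $b\log b=O(\log n)$. A permutation of $[b]$ agrees in at least $t$ positions with at most
\[
\binom bt(b-t)!=\frac{b!}{t!}
\]
permutations. A greedy search therefore finds $t!$ permutations that pairwise agree in fewer than $t$ positions. It takes polynomial time because $b!=n^{O(1)}$. Assign a different one of these permutations, $\sigma_e$, to each label $e$.

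Let $\Theta=[5]\times[b]\times\{0,1\}$, so that $m=10b$, and let $A=K-2$. For each vertex $v$, create a source whose blocks are the pairs
\[
\big\{(c,x,0),\ (c,\sigma_{e(v,c)}(x),1)\big\},\qquad c\in[5],\ x\in[b].
\]
Suppose that two sources have exactly $a$ blocks in common. Together they induce a partition with $a$ pairs and otherwise only singletons. Their penalty is $2a/(m-1)$ under both objectives. For adjacent vertices we have $a\ge b$, since they share a label. For nonadjacent vertices we have $a<5t$.

An independent set of size $K$ thus has worst-case penalty less than $10t/(m-1)$. Any other feasible selection either contains an edge, or has fewer than $K$ sources. In the first case the attacker can leave just that edge. In the second case it can leave at most one source, which gives a penalty of at least $m/(m-1)$. In both cases the penalty is at least
\[
\frac{2b}{m-1}\ge\rho\cdot\frac{10t}{m-1}.
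\]
Hence an algorithm with penalty factor $\rho$ returns an independent set of size $K$ whenever one exists. Since $m\log m=O(\log n)$, the stated running time would be $2^{n^{o(1)}}$, contradicting ETH.
\end{proof}

Taking $\rho=1$ shows that the exact algorithm in Theorem~\ref{thm:alg} is also optimal, up to the constant in the top exponent.

\section{Conclusion}
We showed that the guarantees of \cite{BSG} cannot be improved to any constant ratio in polynomial time unless $\mathrm P=\mathrm{NP}$. This remains true when a nearly perfect design exists and every design can be evaluated efficiently. Under ETH, we determined the cost of a constant guarantee as a function of the number of hypotheses: it is $2^{2^{\Theta(m)}}$ for the utility and $2^{2^{\Theta(m\log m)}}$ for the penalty. The exact dependence of the best polynomial-time ratio on the number $s$ of survivors remains open. For M-RMPIS, it lies between $\Omega(1/s)$ and $(\log\log s)^{-1+o(1)}$.

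\begin{thebibliography}{99}
\bibitem{BSG} J.~Bhargav, S.~Sundaram, and M.~Ghasemi, ``Robust information selection for hypothesis testing with misclassification penalties,'' arXiv:2502.14738, 2025.
\bibitem{YMS} L.~Ye, A.~Mitra, and S.~Sundaram, ``Near-optimal data source selection for Bayesian learning,'' in \emph{L4DC}, 2021.
\bibitem{BGS} J.~Bhargav, M.~Ghasemi, and S.~Sundaram, ``Submodular information selection for hypothesis testing with misclassification penalties,'' in \emph{L4DC}, 2024.
\bibitem{KMGG} A.~Krause, H.~B. McMahan, C.~Guestrin, and A.~Gupta, ``Robust submodular observation selection,'' \emph{J. Mach. Learn. Res.}, vol.~9, 2008.
\bibitem{OSU} J.~B. Orlin, A.~S. Schulz, and R.~Udwani, ``Robust monotone submodular function maximization,'' \emph{Math. Program.}, vol.~172, 2018.
\bibitem{BMSC} I.~Bogunovic, S.~Mitrovi\'c, J.~Scarlett, and V.~Cevher, ``Robust submodular maximization: A non-uniform partitioning approach,'' in \emph{ICML}, 2017.
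\bibitem{BZC} I.~Bogunovic, J.~Zhao, and V.~Cevher, ``Robust maximization of non-submodular objectives,'' in \emph{AISTATS}, 2018.
\bibitem{TJP} V.~Tzoumas, A.~Jadbabaie, and G.~J. Pappas, ``Resilient non-submodular maximization over matroid constraints,'' arXiv:1804.01013, 2018.
\bibitem{Feige} U.~Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, vol.~45, 1998.
\bibitem{SF} Z.~Svitkina and L.~Fleischer, ``Submodular approximation: Sampling-based algorithms and lower bounds,'' \emph{SIAM J. Comput.}, vol.~40, 2011.
\bibitem{CDM} E.~Chlamt\'a\v{c}, M.~Dinitz, and Y.~Makarychev, ``Minimizing the union: Tight approximations for small set bipartite vertex expansion,'' in \emph{SODA}, 2017.
\bibitem{CPP} M.~Cygan, M.~Pilipczuk, and M.~Pilipczuk, ``Known algorithms for Edge Clique Cover are probably optimal,'' \emph{SIAM J. Comput.}, vol.~45, 2016.
\bibitem{CFMT} D.~Chakraborty, F.~Foucaud, D.~Majumdar, and P.~Tale, ``Tight (double) exponential bounds for identification problems: Locating-Dominating Set and Test Cover,'' in \emph{ISAAC}, 2024.
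\bibitem{FGLSS} U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra, and M.~Szegedy, ``Interactive proofs and the hardness of approximating cliques,'' \emph{J. ACM}, vol.~43, 1996.
\bibitem{CK} C.~Chekuri and S.~Khanna, ``On multidimensional packing problems,'' \emph{SIAM J. Comput.}, vol.~33, 2004.
\bibitem{Schacht} M.~Schacht, ``Extremal results for random discrete structures,'' \emph{Ann. of Math.}, vol.~184, 2016.
\bibitem{CG} D.~Conlon and W.~T. Gowers, ``Combinatorial theorems in sparse random sets,'' \emph{Ann. of Math.}, vol.~184, 2016.
\bibitem{NR} J.~Ne\v{s}et\v{r}il and V.~R\"odl, ``A short proof of the existence of highly chromatic hypergraphs without short cycles,'' \emph{J. Combin. Theory Ser. B}, vol.~27, 1979.
\bibitem{IP} R.~Impagliazzo and R.~Paturi, ``On the complexity of $k$-SAT,'' \emph{J. Comput. Syst. Sci.}, vol.~62, 2001.
\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol.~45, 1998.
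\bibitem{Raz} R.~Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol.~27, 1998.
\bibitem{Erdos} P.~Erd\H{o}s, ``On extremal problems of graphs and generalized graphs,'' \emph{Israel J. Math.}, vol.~2, 1964.
\bibitem{Raghavan} P.~Raghavan, ``Probabilistic construction of deterministic algorithms: Approximating packing integer programs,'' \emph{J. Comput. Syst. Sci.}, vol.~37, 1988.
\bibitem{BFNST} R.~Bredereck, P.~Faliszewski, R.~Niedermeier, P.~Skowron, and N.~Talmon, ``Elections with few candidates: Prices, weights, and covering problems,'' in \emph{ADT}, 2015.
\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.}, vol.~41, 2012.
\bibitem{Kannan} R.~Kannan, ``Minkowski's convex body theorem and integer programming,'' \emph{Math. Oper. Res.}, vol.~12, 1987.
\bibitem{RRT} S.~S. Ravi, D.~J. Rosenkrantz, and G.~K. Tayi, ``Heuristic and special case algorithms for dispersion problems,'' \emph{Oper. Res.}, vol.~42, 1994.
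\bibitem{GJS} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer, ``Some simplified NP-complete graph problems,'' \emph{Theoret. Comput. Sci.}, vol.~1, 1976.
\end{thebibliography}

\end{document}
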